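\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_G}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\begin{document}
\title{Routing with Order Optimal Queue Lengths in Blockchain Based Payment Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channel networks settle most transactions off the Blockchain and return to it only to rebalance channels. Varma and Maguluri modeled such a network by two-sided queues with i.i.d.\ demand of finite, positive variance. Their throughput optimal algorithm has rebalancing rate $O(\delta)$ and mean queue length $O(1/\delta^2)$, and it calls for the solution of an NP-hard path problem.

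In the same model, we obtain mean queue length $O(1/\delta)$ at rebalancing rate $O(\delta)$ on the whole capacity region, and we prove that this order is optimal. When every simple path may be used, shortest path routing with nonnegative local weights attains it. This answers their question about a low-complexity closed loop algorithm. If in addition the capacities have slack, we show that the least mean queue length at rebalancing rate $\epsilon$ is $(K+o(1))/\epsilon$, where $K$ is the value of a Gaussian control problem. It lies between $\gamma^2/4$ and $\gamma^2/2$, where $\gamma$ is the expected transport norm of a Gaussian vector. Under the same conditions, a polynomial time algorithm that does not know the demand is asymptotically within a factor $2$ of the optimum.
\end{abstract}

\section{Introduction}
A Blockchain records few transactions per second, and each record is expensive. Systems such as the Lightning network \cite{ln} therefore move payments along paths of two-party channels. A channel can operate indefinitely only if equal amounts cross it in the two directions. When Alice has asked to send more to Bob than Bob has asked to send to Alice, her surplus must either wait or be settled on the Blockchain. The second option is called on-chain rebalancing.

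Varma and Maguluri \cite{vm} gave a stochastic model of this choice and found its capacity region. Their main theorem gives a MaxWeight algorithm with rebalancing rate $O(\delta)$ and mean total queue length $O(1/\delta^2)$. There is no accompanying lower bound. Their algorithm also needs a minimum weight path in a graph with negative weights, which is NP-hard in general. They leave open whether a closed loop algorithm of low complexity can be throughput optimal.

We settle the order of the trade-off and the question of complexity, using two observations. First, routing cannot change the net backlog of an agent, but with spare capacity it can arrange the net backlogs along a nearly cheapest flow. This identifies the cost that no policy can avoid. Second, when all simple paths are allowed, an imbalance around a cycle can be removed without extra capacity. This makes negative weights unnecessary.

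\textbf{Main Contributions:} All results concern the model of \cite{vm}, with its assumptions on arrivals (Assumption \ref{ass} below).
\begin{enumerate}
\item For arbitrary sets of allowed paths and every demand in the capacity region, boundary included, we reduce the queue length bound from $O(1/\delta^2)$ to $O(1/\delta)$, with explicit polynomial constants (Theorem \ref{thm:main}(a)). No policy has a better order on any such instance (Proposition \ref{prop}).
\item If all simple paths are allowed and the capacities have slack, we find the exact leading constant of the optimal trade-off (Theorem \ref{thm:exact}). It depends only on the graph and the variances of the demand.
\item Under the same two conditions, a polynomial time algorithm that does not know the demand is asymptotically within a factor $2$ of every policy, whatever the size of the network (Theorem \ref{thm:main}(b)).
\item If all simple paths are allowed, a memoryless rule that runs Dijkstra's algorithm is throughput optimal and has queue length $O(1/\delta)$ on the whole capacity region (Theorem \ref{thm:sp}).
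\end{enumerate}

\textbf{Notation:} We write $|x|$ for the $\ell_1$ norm, $\|x\|_2$ for the Euclidean norm, $[x]^+=\max\{x,0\}$, and $\clip(x)$ for the point of $[-1,1]$ nearest to $x$. The all-ones vector is $\one$, the indicator vector of a set $S$ is $\one_S$, and $w(S)=\ip{w}{\one_S}$. Vector inequalities are componentwise. Expectation given the history before the arrivals of slot $t$ is $\E_t$. For nonnegative random variables $Z(t)$, put
\[
\av[Z]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Z(t).
\]
The network and the arrival law are fixed in all asymptotic statements.

\section{Related Work}
We discuss payment networks, then two-sided queues, and then the control methods that we borrow.

The closest work is \cite{vm}. We know of no later improvement of its bound for general networks. Spider \cite{spider} shows that, without capacity limits, every circulation can be balanced by routing on a spanning tree. We use this fact in Lemma \ref{lem:drift}, and Lemma \ref{lem:bal} is a counterpart that respects capacities. Celer \cite{celer} gives a throughput optimal backpressure rule in a different model, where payments move hop by hop and are not assigned a path on arrival. Sankagiri and Hajek \cite{debt} prove convergence of a pricing protocol for deterministic demand, with prices of both signs. That a payment changes the state in the same way up to cycles, whichever route it takes, is a theme of \cite{credit,pick}.

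For one channel, the inverse relation between buffer size and rebalanced volume is a standard property of random walks. Random walk models of channel resets appear in \cite{bsz,sz}, and a single two-sided queue in heavy traffic is studied in \cite{mq}. Our concern is the effect of dynamic routing in a network.

Both of our algorithms descend from MaxWeight \cite{te}. Reducing a network to a workload with an effective holding cost follows Harrison and Van Mieghem \cite{hvm}, and planning in blocks of slots follows \cite{bigstep}. Meyn \cite{meyn} designs MaxWeight policies from workload relaxations. We take the squared gap between actual and effective cost as a Lyapunov function from the work on matching in \cite{bm,nbm}; see \cite{es} for related drift arguments. The workload in \cite{bm,nbm} has dimension one, whereas ours has dimension $|V|-1$. We also use Nesterov's smoothing \cite{nest} and the negative cycle criterion for minimum cost flows \cite{klein}. The analysis of Algorithm \ref{alg:sp} is a drift-plus-penalty argument \cite{neely}, in which the backlog is governed by a Lagrange multiplier as in \cite{hn}. Shortest path routing with queue lengths as weights is used for ordinary networks in \cite{umw}.

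\section{Model and Definitions}
This section recalls the model of \cite{vm}, defines the optimal trade-off, and bounds it from below.

\subsection{The Model}
The payment graph $G=(V,E)$ is connected, with $n\ge2$ vertices and $m$ directed edges. Every edge $e$ has a reverse $e'\in E$, and the pair $\{e,e'\}$ is a channel. A sum $\sum_{\rm ch}$ takes one edge from each channel. A vector $f\in\mathbb R^E$ is \emph{symmetric} if $f_e=f_{e'}$ for all $e$. The capacity vector $c$ is symmetric. Money is counted in its smallest unit, so the $c_e$ are positive integers.

For each pair $i\ne j$ there is a nonempty set $P_{ij}$ of allowed paths from $i$ to $j$, none of which repeats an edge. Paths are \emph{unrestricted} if every $P_{ij}$ contains all simple paths from $i$ to $j$. A \emph{routing} of a demand matrix divides each entry among the allowed paths of its pair. Its \emph{load} is the vector of total amounts placed on the edges. It is \emph{balanced} if its load is symmetric.

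In slot $t$, agent $i$ asks to pay $a_{ij}(t)\in\mathbb Z_+$ to agent $j$. The following holds throughout, as in \cite{vm}.

\begin{assumption}\label{ass}
The $a_{ij}(t)$ are i.i.d.\ over time and independent across pairs. Each has mean $\lambda_{ij}$ and finite variance, and takes each of the values $0$ and $1$ with positive probability.
\end{assumption}

A policy chooses a routing of $a(t)$, with load $y(t)$, and a rebalancing vector $r(t)$ with $0\le r\le q+y-s$. Starting from $q(0)=0$, the queues obey
\begin{equation}\label{eq:q}
q(t+1)=q(t)+y(t)-s(t)-r(t),\qquad s_e=\min\{q_e,q_{e'},c_e\}.
\end{equation}
The imbalance of an edge is $z_e=q_e-q_{e'}$. A policy may use the past, the current arrivals, the arrival law and independent randomness.

Let $\ell$ bound the length of the paths an algorithm uses. We take $\ell=n$ if it uses only simple paths. Our bounds involve
\[
B=\ell\,\E|a(0)|^2+\sum_{e\in E}(c_e+1)^2 .
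\]
Since $y_e\le|a|$ and $|y|\le\ell|a|$, we have $\|y\|_2^2\le\ell|a|^2$.

\subsection{Stability and Capacity Region}
The capacity region $\mathcal C$ found in \cite{vm} consists of the demands $\lambda$ that have a balanced routing with load at most $c$. We measure a policy by its mean queue length and its rebalancing rate,
\[
Q=\av[\,|q|\,],\qquad R=\av[\,|r|\,],
\]
and we define the optimal trade-off $Q^*(\epsilon)=\inf\{Q: R\le\epsilon\}$, over all policies.

When $q$ is a Markov chain, we restrict it to the states reachable from $0$. If it is positive recurrent, then $Q$ is the steady state mean and $R$ is the almost sure rate used in \cite{vm}. A family of algorithms that achieves positive recurrence with arbitrarily small $R$, for every $\lambda\in\mathcal C$, is strongly stable and throughput optimal in the sense of \cite{vm}.

For a vector $x$ indexed by edges or by pairs, let $(\dv x)_i=\sum_j(x_{ij}-x_{ji})$. A demand is a \emph{circulation} if its divergence is zero. A load has the same divergence as its demand, so every $\lambda\in\mathcal C$ is a circulation. Let $\kappa(\lambda)$ be the least $k$ such that $\lambda$ has a routing, balanced or not, with load at most $kc$.

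\begin{definition}[Slack]
The system \emph{has slack} if paths are unrestricted, $\lambda$ is a circulation, and $\kappa(\lambda)<1$. In this case we put
\[
\eta=\frac{(1-\kappa(\lambda))\min_{(i,j)\in E}\lambda_{ij}}{1+2|\lambda|}\in(0,1).
\]
\end{definition}
By Lemma \ref{lem:bal} below, for unrestricted paths this says exactly that $k\lambda\in\mathcal C$ for some $k>1$.

\subsection{A Lower Bound on the Queue Length}
Let $W(t)=\dv q(t)$ be the vector of net backlogs, and let $\xi(t)=\dv a(t)$. Since $s$ is symmetric, every policy satisfies
\begin{equation}\label{eq:W}
W(t+1)=W(t)+\xi(t)-\dv r(t).
\end{equation}
On the space of zero-sum vectors in $\mathbb R^V$, define the \emph{transport norm}
\[
\tn{W}=\min\{|f|: f\in\mathbb R_+^E,\ \dv f=W\}.
\]
Because edges come in pairs, this is a norm, and $\tn{\dv x}\le|x|$ for all $x\in\mathbb R^E$. It therefore bounds from below both the cost of holding $W$ and the cost of moving it. Let $\Gamma$ be a centered Gaussian vector with the covariance of $\xi(0)$, and put
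\[
\gamma=\E\tn{\Gamma}>0 .
\]
For example, on the complete graph with all variances equal to $\sigma^2$, we have $\tn W=|W|/2$ and $\gamma=n\sigma\sqrt{(n-1)/\pi}$.

\begin{definition}[Gaussian Control Problem]\label{def:K}
Let $g_1,g_2,\dots$ be independent copies of $\Gamma$. A \emph{plan} of length $N\ge1$ is a sequence $X_0,\dots,X_N$ of integrable zero-sum vectors such that $X_0=X_N=0$ and $X_k$ is a function of $g_1,\dots,g_k$. Its controls are $u_k=X_{k-1}+g_k-X_k$. Set
\[
h=\frac1N\sum_{k=1}^N\E\tn{X_k},\qquad
\rho=\frac1N\sum_{k=1}^N\E\tn{u_k},\qquad
K=\inf\,(h+\gamma)\rho ,
\]
where the infimum is over all plans of all lengths.
\end{definition}
One step of a plan stands for a block of slots, and the term $\gamma$ pays for the fluctuation inside a block. The constant $K$ depends only on $G$ and the variances.

\begin{proposition}\label{prop}
For arbitrary path sets and every $\lambda\in\mathcal C$,
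\[
\liminf_{\epsilon\downarrow0}\epsilon\,Q^*(\epsilon)\ \ge\ K\ \ge\ \gamma^2/4 .
\]
\end{proposition}
The proof, in Appendix \ref{app:prop}, turns any policy into a plan by sampling \eqref{eq:W} at the ends of long blocks.

\section{Order Optimal Routing}
We now give an algorithm that matches the order of Proposition \ref{prop}, and then identify the exact constant.

\subsection{Routing Algorithm}
Algorithm \ref{alg:main} sends each payment along the lightest path in a list. Its weights lie in $[-1,1]$, so one extra unit is priced equally on all sufficiently long queues, as it is in the objective $|q|$. Rebalancing removes a small fraction of every queue.

\begin{algorithm}
\caption{Routing with Clipped Weights}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $0<\theta\le1/2$, $L>0$
\STATE \textbf{Input:} $q(t)$, $a(t)$, path lists $\mathcal L_{ij}(t)$
\STATE $w_e=\clip\big(\max\{z_e/2,\ q_e-c_e-L\}/L\big)$ for all $e\in E$
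\FOR{$i\ne j$}
\STATE send $a_{ij}(t)$ along a path $p\in\mathcal L_{ij}(t)$ that minimizes $w(p)$
\ENDFOR
\FOR{$e\in E$}
\STATE $r_e=\theta(q_e+y_e-s_e)$, rounded at random to a neighboring integer without changing its mean
\ENDFOR
\STATE \textbf{Output:} the routing and $r(t)$
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule. There are two versions, and neither is given $\lambda$.
\begin{itemize}
\item The \emph{explicit version} takes $\mathcal L_{ij}=P_{ij}$. It applies to arbitrary path sets.
\item The \emph{learning version} applies to unrestricted paths. At times $t=1,2,4,\dots$ it finds a nonnegative circulation $\tilde\lambda$ nearest in $\ell_1$ to the mean of $a(0),\dots,a(t-1)$. Initially $\tilde\lambda=0$. It then computes a balanced routing of $\tilde\lambda$ on simple paths with load at most $\kappa(\tilde\lambda)c$. The list $\mathcal L_{ij}$ holds the paths of this routing from $i$ to $j$, the path from $i$ to $j$ in a fixed spanning tree, and the edge $(i,j)$ if it exists.
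\end{itemize}
By Lemma \ref{lem:bal}, the required routing exists, each list needs at most $m+2$ paths, and each update solves linear programs of polynomial size. The work of the learning version in slot $t$ is thus polynomial in $n$, $\log t$ and the bit length of the data.

\subsection{Throughput and Queue Length Optimality}
\begin{theorem}\label{thm:main}
Let $\lambda\in\mathcal C$, and run the explicit version of Algorithm \ref{alg:main} or, if paths are unrestricted, either version.

(a) We have $R=\theta Q/(1-\theta)$ and
\begin{equation}\label{eq:a}
Q\le\frac{B}{2L\theta}+\frac32mL+|c|.
\end{equation}
In particular, for $0<\delta\le1/2$, the choice $\theta=\delta^2$, $L=1/\delta$ gives
\[
Q\le\frac{B+3m}{2\delta}+|c|,\qquad R\le(B+3m)\delta+2|c|\delta^2 .
\]
In the explicit version $q$ is a positive recurrent Markov chain, so this family is throughput optimal.

(b) If the system has slack and $L\ge B/\eta$, then
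\begin{equation}\label{eq:b}
Q\le\frac{\gamma_\theta}{\sqrt{2\theta}}+\sqrt{2mQ}+14mL+5|c|,
\end{equation}
where $\gamma_\theta$ does not depend on $L$ and tends to $\gamma$ as $\theta\to0$. Consequently, if $\theta\to0$, $L\to\infty$ and $L\sqrt\theta\to0$, then $R\to0$,
\[
\limsup QR\le\gamma^2/2,\qquad\text{and}\qquad\limsup\frac{Q}{Q^*(R)}\le2 .
\]
\end{theorem}

Part (a) and Proposition \ref{prop} give $Q^*(\epsilon)=\Theta(1/\epsilon)$ for every $\lambda\in\mathcal C$. One tuning can serve both parts. If $L=\varepsilon/\sqrt\theta$ with $\varepsilon$ small and fixed, then \eqref{eq:a} gives the optimal order on all of $\mathcal C$, and \eqref{eq:b} gives the ratio $2+O(\varepsilon)$ under slack.

The proof uses the routing rule only through the next lemma. Put $\zeta(t)=0$ in the explicit version and $\zeta(t)=(n+|c|)\,|\tilde\lambda(t)-\lambda|$ in the learning version. Let $D=2|c|+4mL$.

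\begin{lemma}\label{lem:drift}
Let $\lambda\in\mathcal C$. In every state $q$, the routing step of Algorithm \ref{alg:main} satisfies $\E_t\ip{w}{y-s}\le\zeta(t)$. If the system has slack and $|q|-\tn{\dv q}>D$, then $\E_t\ip{w}{y-s}\le\zeta(t)-\eta$.
\end{lemma}

\begin{proof}[Sketch of the Proof of Theorem \ref{thm:main}]
Complete proofs of the theorem and the lemma are in Appendices \ref{app:main} and \ref{app:drift}. The steps are these.
\begin{itemize}
\item The weights are the gradient of a smooth convex approximation $\Phi$ of $|q|$. Arrivals and service raise $\Phi$ by about $B/(2L)$ at most, and rebalancing shrinks it by the factor $1-\theta$. This gives (a).
\item If $|q|$ is much larger than $\tn W$, some cycle has weight at least $1$, and routing against it gives a negative drift. So $|q|-\tn W$ has mean $O(L)$.
\item The process $W$ is autoregressive and close in law to $\Gamma/\sqrt{2\theta}$. This gives (b).\qedhere
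\end{itemize}
\end{proof}

\subsection{The Optimal Trade-off}
The second step above does not rely on proportional rebalancing. The same routing rule can follow any plan of Definition \ref{def:K}, which shows that Proposition \ref{prop} is exact.

\begin{theorem}\label{thm:exact}
If the system has slack, then
\[
\lim_{\epsilon\downarrow0}\epsilon\,Q^*(\epsilon)=K,\qquad \gamma^2/4\le K\le\gamma^2/2 .
\]
\end{theorem}
Once there is slack, further capacity therefore does not improve the leading term. The proof is in Appendix \ref{app:exact}. Its policies use the arrival law, and we make no claim about their running time.

\section{The Fluid Analysis}
The region $\mathcal C$ is defined by exponentially many path variables. The usual passage to edge variables is not immediate, because an edge flow may contain cycles, and deleting them may destroy balance. The following lemma removes this obstacle.

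\begin{lemma}\label{lem:bal}
Suppose paths are unrestricted. Let $y$ be the load of a routing of a circulation $\lambda'$, and let $\mu\ge y$ be symmetric. Then $\lambda'$ has a balanced routing on simple paths whose load $f$ satisfies
\begin{equation}\label{eq:bal}
f\le\mu,\qquad |f|\le|\mu|-\frac1n|\mu-y| .
\end{equation}
For rational $\lambda'$ and $\mu$, such a routing with at most $m$ paths per pair can be computed in polynomial time.
\end{lemma}

The proof, in Appendix \ref{app:bal}, diverts flow from each edge of an imbalanced cycle around the other side of that cycle. For unrestricted paths it follows that
\[
\mathcal C=\{\lambda\ge0:\ \dv\lambda=0,\ \kappa(\lambda)\le1\},
\]
so membership in $\mathcal C$ is an ordinary multicommodity flow problem.

The second inequality in \eqref{eq:bal} also suggests an algorithm. Suppose each channel reserves equal service $\mu_e$ in both directions. If the total reservation is nearly as small as possible, then little of it is unused, and the routing is nearly balanced. A policy can thus obtain balance by economizing on service, which requires only nonnegative prices.

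\section{Modified Routing Algorithm with Nonnegative Weights}
Algorithm \ref{alg:sp} implements this idea. It stores no estimates or lists and solves no linear program. Each channel computes its weights and its rebalancing from its own two queues. The weights are nonnegative, so one run of Dijkstra's algorithm per sender finds the routes.

\begin{algorithm}
\caption{Shortest Path Routing}\label{alg:sp}
\begin{algorithmic}
\STATE \textbf{Parameters:} $0<\delta\le1$, $M=1/\delta$
\STATE \textbf{Input:} $q(t)$, $a(t)$
\STATE $\phi_e=\max\{M+z_e/2,\ q_e\}$ for all $e\in E$
\STATE send each $a_{ij}(t)$ along a shortest simple path for the lengths $\phi$
\FOR{each channel $\{e,e'\}$}
\STATE draw $\chi\sim\text{Bernoulli}(\delta)$
\STATE $\mu_e=\mu_{e'}=\chi+c_e$ if $q_e+q_{e'}>2M$, and $\mu_e=\mu_{e'}=\chi+s_e$ otherwise
\ENDFOR
\STATE $r_e=\min\{q_e,\mu_e\}-s_e$ for all $e\in E$
\STATE \textbf{Output:} the routing and $r(t)$
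\end{algorithmic}
\end{algorithm}

Let $F(x)$ be the least $|f|$ over balanced simple path routings of $\lambda$ with load $f\le c+x\one$. For unrestricted paths and $\lambda\in\mathcal C$, this linear program is feasible for all $x\ge0$ by Lemma \ref{lem:bal}. Its value is convex and piecewise linear in $x$, so $H=-F'(0+)$ is finite.

\begin{theorem}\label{thm:sp}
Suppose paths are unrestricted and $\lambda\in\mathcal C$. Under Algorithm \ref{alg:sp}, $q$ is a positive recurrent Markov chain, and
\[
R\le(m+nB)\,\delta,\qquad Q\le\frac{m+B+H}{\delta}.
\]
Hence this family is throughput optimal. If the system has slack, then $H\le n|\lambda|/(1-\kappa(\lambda))$.
\end{theorem}
The proof is in Appendix \ref{app:sp}.

\section{Conclusion and Future Work}
In the two-sided queue model of a payment network, the least mean queue length at rebalancing rate $\epsilon$ is $\Theta(1/\epsilon)$ throughout the capacity region. With unrestricted paths, shortest path routing attains this order. With slack as well, the leading constant is $K$, and a polynomial time algorithm comes within a factor $2$ of it.

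On the boundary of the capacity region we have determined only the order, and we have no polynomial bound on the constant $H$ of Theorem \ref{thm:sp}. It also remains open whether $K$ itself can be attained in polynomial time.

\appendix
We use two standard facts.
\begin{itemize}
\item \emph{Foster--Lyapunov theorem with moment bound} \cite{hajek}. Suppose a nonnegative function of an irreducible countable Markov chain has drift at most $b-f$, where $b$ is a constant and $f\ge0$ has finite sublevel sets. Then the chain is positive recurrent, and $f$ has stationary mean at most $b$.
\item If random vectors converge in law and have bounded second moments, then their expected norms converge. They can also be coupled with the limit so that the expected distance tends to zero \cite[Ch.~6]{villani}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
We first show $K\ge\gamma^2/4$. Repeat a plan periodically along the infinite sequence $g_1,g_2,\dots$. For all integers $k,j\ge0$,
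\[
X_k+(g_{k+1}+\dots+g_{k+j})=X_{k+j}+u_{k+1}+\dots+u_{k+j}.
\]
The sum in parentheses is symmetric in law and independent of $X_k$. Since $2\tn{g}\le\tn{x+g}+\tn{x-g}$, the left side has expected norm at least $\gamma\sqrt j$. Averaging over a period in $k$ gives $\gamma\sqrt j\le h+j\rho$. Taking $j=\lfloor x^2\rfloor$, we get $\gamma x\le h+\gamma+\rho x^2$ for all real $x\ge0$. Hence $\gamma^2\le4(h+\gamma)\rho$.

Now let $K'>\liminf\epsilon Q^*(\epsilon)$; there is nothing to prove if this limit is infinite. Along a sequence $\epsilon\to0$ there are policies with $R\le\epsilon$ and $Q\le K'/\epsilon$. Fix one, fix $\tau>0$ and $N\ge2$, and let $b=\lceil\tau/\epsilon^2\rceil$. Choose $t_0$ uniformly in $\{0,\dots,T-1\}$, independently of everything else, and put $t_k=t_0+kb$. Let $S_k$ be the sum of $\xi(t)$ over $t_{k-1}\le t<t_k$.

The $\xi(t)$ have mean zero. By the central limit theorem we can generate $g_k\sim\Gamma$ from $S_k$ and fresh randomness, with $\E\tn{g_k-S_k/\sqrt b}\le\varepsilon_b$, where $\varepsilon_b\to0$ as $b\to\infty$. The $g_k$ are i.i.d.

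Set $X_k'=W(t_k)/\sqrt b$ for $0<k<N$, and $X_0'=X_N'=0$. For $1<k<N$, equation \eqref{eq:W} gives
\[
X'_{k-1}+g_k-X'_k=g_k-\frac{S_k}{\sqrt b}+\frac1{\sqrt b}\sum_{t_{k-1}\le t<t_k}\dv r(t).
\]
The right side has the extra term $-W(t_0)/\sqrt b$ when $k=1$, and the extra term $W(t_N)/\sqrt b$ when $k=N$.

The vector $(g_{k+1},\dots,g_N)$ is independent of $(X_k',g_1,\dots,g_k)$. So $X_k=\E[X_k'\mid g_1,\dots,g_N]$ defines a plan. Conditional expectation does not increase expected norms. Moreover, for every fixed $j$,
\[
\limsup_{T\to\infty}\E|q(t_0+j)|\le Q,\qquad \limsup_{T\to\infty}\E|r(t_0+j)|\le\epsilon .
\]
It follows that
\[
K\le\Big(\frac Q{\sqrt b}+\gamma\Big)\Big(\epsilon\sqrt b+\varepsilon_b+\frac{2Q}{N\sqrt b}\Big).
\]
Let $N\to\infty$ and then $\epsilon\to0$ along the sequence. This gives $K\le K'+\gamma\sqrt\tau$. Finally let $\tau\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
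\begin{proof}
\emph{Step 1: the Lyapunov function.} Let $\mathcal T=\{w\in\mathbb R^E: w_e\le1,\ w_e+w_{e'}\ge0\ \forall e\}$. This is a product of triangles, one per channel, inside $[-1,1]^E$. For $q\in\mathbb R^E$ define
\[
\Phi(q)=\max_{w\in\mathcal T}\Big\{\ip{w}{q-c-L\one}-\frac L2\|w\|_2^2\Big\}.
\]
The function $\Phi$ is convex. Its gradient is the unique maximizer, which is the Euclidean projection of $x=(q-c)/L-\one$ on $\mathcal T$. Thus $\nabla\Phi$ is $(1/L)$-Lipschitz in $\ell_2$, and $\Phi$ is $1$-Lipschitz in $\ell_1$.

We compute the projection on one channel. If $x_e+x_{e'}>0$, the projection $(\clip x_e,\clip x_{e'})$ on the square already lies in the triangle. If $x_e+x_{e'}\le0$, replacing a point of the triangle by its antisymmetric part keeps it in the triangle and does not increase its distance from $x$. The projection then has $w_e=-w_{e'}=\clip((x_e-x_{e'})/2)$. In both cases $w_e=\clip(\max\{(x_e-x_{e'})/2,x_e\})$, which is the weight in Algorithm \ref{alg:main}.

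Every $w\in\mathcal T$ has a nonnegative inner product with every symmetric nonnegative vector. Using this, and testing $w=0$ and $w=\one$, we get
\begin{equation}\label{eq:phi}
\Phi\ge0=\Phi(0),\qquad |q|-|c|-\tfrac32mL\le\Phi(q)\le|q|\quad\text{for }q\ge0 .
\end{equation}
Convexity then gives $\Phi((1-\theta)v)\le(1-\theta)\Phi(v)$ for all $v$.

\emph{Step 2: part (a).} Let $\nu=\theta(q+y-s)-r$ be the rounding error. Given the past and the current arrivals, $\nu_e$ has mean zero and variance at most $\min\{1/4,\ \theta(q_e+y_e-s_e)\}$. We can write
\[
q(t+1)=(1-\theta)(q+d),\qquad d=y-s+\frac{\nu}{1-\theta}.
\]
Since $y,s\ge0$ and $\theta\le1/2$, we have $\E_t\|d\|_2^2\le\ell\,\E|a|^2+\|c\|_2^2+m\le B$. By smoothness,
\begin{equation}\label{eq:smooth}
\E_t\Phi(q+d)\le\Phi(q)+\E_t\ip{w}{y-s}+\frac B{2L}.
\end{equation}
Lemma \ref{lem:drift} now yields
\begin{equation}\label{eq:contract}
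\E_t\Phi(q(t+1))\le(1-\theta)\Phi(q(t))+\frac B{2L}+\zeta(t).
\end{equation}

In the learning version, $\lambda$ is itself a circulation. So $|\tilde\lambda-\lambda|$ is at most twice the error of an empirical mean of at least $t/2$ samples. Hence $\E\zeta(t)^2\to0$ in both versions. Iterating \eqref{eq:contract} gives $\limsup_t\E\Phi(q(t))\le B/(2L\theta)$, and \eqref{eq:phi} gives \eqref{eq:a}. The formula for $R$ follows from $\E|r(t)|=\frac\theta{1-\theta}\E|q(t+1)|$.

In the explicit version $q$ is a Markov chain. Every state leads to $0$, through slots with no arrivals in which all rounding is upward. So the chain is irreducible, and \eqref{eq:phi} and \eqref{eq:contract} show that it is positive recurrent.

\emph{Step 3: the gap.} Assume slack and $L\ge B/\eta$. Put
\[
A(q)=\Phi(q)-\tn{\dv q},\qquad Y(t)=[A(q(t))]^+,\qquad \Delta=A(q+d)-A(q).
\]
The function $A$ is $2$-Lipschitz in $\ell_1$, so $\E_t\Delta^2\le4mB$. Since $\E_t\dv d=\dv\lambda=0$, Jensen's inequality gives $\E_t\tn{\dv(q+d)}\ge\tn{\dv q}$. If $Y>D$, then $|q|-\tn{\dv q}>D$ by \eqref{eq:phi}. So \eqref{eq:smooth} and Lemma \ref{lem:drift} give
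\begin{equation}\label{eq:gap}
\E_t\Delta\le\zeta(t)+\eta/2-\eta\,\one_{\{Y>D\}}.
\end{equation}
Also $A((1-\theta)v)\le(1-\theta)A(v)$, so $Y(t+1)\le(1-\theta)|Y+\Delta|$. Using $2Y\zeta\le\theta Y^2+\zeta^2/\theta$ and $Y\one_{\{Y>D\}}\ge Y-D$, we obtain
\[
\E_tY(t+1)^2\le(1-\theta)^2\Big[(1+\theta)Y^2-\eta Y+2\eta D+4mB+\frac{\zeta(t)^2}\theta\Big].
\]
We have $(1-\theta)^2(1+\theta)\le1$, and all second moments are finite at finite times. Summing over $t$ therefore gives $\av[Y]\le2D+4mB/\eta\le4|c|+12mL$. With \eqref{eq:phi},
\begin{equation}\label{eq:collapse}
Q\le\av[\tn W]+5|c|+14mL .
\end{equation}

\emph{Step 4: the net backlog.} We have $W(t+1)=(1-\theta)(W(t)+\xi(t))+\dv\nu(t)$. Hence
\[
W(t)=\sum_{k=1}^t(1-\theta)^k\xi(t-k)+\dv\Xi(t),\qquad \Xi(t)=\sum_{k=1}^t(1-\theta)^{k-1}\nu(t-k).
\]
Define $\gamma_\theta=\sqrt{2\theta}\,\E\tn{\sum_{k\ge1}(1-\theta)^k\xi(k)}$. By Jensen's inequality, the first sum in $W(t)$ has expected norm at most $\gamma_\theta/\sqrt{2\theta}$. As $\theta\to0$, the coefficients $\sqrt{2\theta}(1-\theta)^k$ tend to zero uniformly, and the sum of their squares tends to $1$. Lindeberg's theorem therefore gives $\gamma_\theta\to\gamma$.

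The $\nu(t)$ are martingale differences with $\E\|\nu(t)\|_2^2\le\E|r(t)|$. Thus $\av[\|\Xi\|_2^2]\le R/\theta\le2Q$, and Cauchy--Schwarz gives $\av[\,|\Xi|\,]\le\sqrt{2mQ}$. Substituting in \eqref{eq:collapse} proves \eqref{eq:b}.

Since $Q$ is finite, \eqref{eq:b} implies
\[
\sqrt Q\le\big(\gamma_\theta/\sqrt{2\theta}+14mL+5|c|\big)^{1/2}+\sqrt{2m}.
\]
In the stated limit this gives $Q\le(\gamma+o(1))/\sqrt{2\theta}$. Hence $R\to0$ and $QR=\theta Q^2/(1-\theta)\le\gamma^2/2+o(1)$. Proposition \ref{prop} gives $R\,Q^*(R)\ge\gamma^2/4-o(1)$, and the ratio $2$ follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}
\begin{proof}
We use the description of the weights in Step 1 of Appendix \ref{app:main}. If $s_e<c_e$, then one queue of the channel is below $c_e$, say $x_{e'}<-1$. Then either $x_e+x_{e'}\le0$ or $x_e>1$, and in both cases $w_e+w_{e'}=0$. Hence $\ip ws=\ip wc$. Since $w\in\mathcal T$, we also have $\ip wf\le k\ip wc$ for every symmetric $f\le kc$, and $0\le\ip wc\le|c|$.

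\emph{First claim.} The lists are chosen before the arrivals, so
\[
\Omega:=\E_t\ip wy=\sum_{i\ne j}\lambda_{ij}\min_{p\in\mathcal L_{ij}}w(p).
\]
In the explicit version, comparison with a balanced routing of $\lambda$ gives $\Omega\le\ip wc$, as required. For unrestricted paths, both versions satisfy
\begin{equation}\label{eq:Om}
\Omega\le\kappa(\lambda)\ip wc+\zeta(t).
\end{equation}
For the explicit version this follows from Lemma \ref{lem:bal} with $\mu=\kappa(\lambda)c$. In the learning version, $|w(p)|\le n$, and comparison with the stored routing gives $\Omega\le\kappa(\tilde\lambda)\ip wc+n|\tilde\lambda-\lambda|$. Routing the excess $[\tilde\lambda-\lambda]^+$ on arbitrary paths shows that $\kappa(\tilde\lambda)\le\kappa(\lambda)+|\tilde\lambda-\lambda|$, because $c\ge\one$. This proves \eqref{eq:Om}. As $\kappa(\lambda)\le1$, the first claim holds in both versions.

\emph{A large gap forces a heavy cycle.} Suppose that $w(C)<1$ for every simple directed cycle $C$, including those of length two. Give an edge length $-1$ if $w_e=1$, and length $1$ otherwise. Each length is at least $-w_e$. So each simple cycle has an integer length greater than $-1$, and none is negative.

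Let $\pi$ be the shortest path distances from a fixed vertex. Then $\pi_i-\pi_j\ge1$ on edges $(i,j)$ of weight $1$, and $|\pi_i-\pi_j|\le1$ on all edges. The second property implies $\ip\pi{\dv q}\le\tn{\dv q}$. An edge with $w_e<1$ has $q_e<c_e+2L$. Therefore
\[
\tn{\dv q}\ge\sum_{e=(i,j)}(\pi_i-\pi_j)q_e\ge|q|-2\sum_{e:\,w_e<1}q_e\ge|q|-D .
\]
Under the hypothesis of the second claim, some simple cycle $C$ must thus have $w(C)\ge1$.

\emph{Routing against the cycle.} Let $C'$ be the reverse of $C$, and let $\alpha=(1-\kappa(\lambda))/(1+2|\lambda|)$. Route the demand $\alpha\lambda$ as follows. For each edge $(i,j)\in C'$, send the amount $\eta\le\alpha\lambda_{ij}$ directly along that edge. Send everything else along the fixed spanning tree. All these paths are in the lists.

The part sent along the tree is a circulation, so its load $f$ is symmetric, and $f\le\alpha|\lambda|\one$. The vector $\one_C+\one_{C'}$ is symmetric with entries at most $2$, and $2\eta\le\alpha|\lambda|$. Hence
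\[
\alpha\Omega\le\ip w{f+\eta(\one_C+\one_{C'})}-\eta\,w(C)\le2\alpha|\lambda|\ip wc-\eta .
\]
Add $1-\alpha$ times \eqref{eq:Om}. Since $\kappa(\lambda)+2\alpha|\lambda|\le1$, we get $\Omega\le\ip wc+\zeta(t)-\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{proof}
Proposition \ref{prop} and Theorem \ref{thm:main}(b) give $\gamma^2/4\le K\le\gamma^2/2$. It remains to show that $\limsup\epsilon Q^*(\epsilon)\le(h+\gamma)\rho$ for every plan. By density in $L^1$, we may assume $X_k=\psi_k(g_1,\dots,g_k)$ with $\psi_k$ bounded and continuous, and $\psi_0=\psi_N=0$. Constants below may depend on the plan and the system, but not on the block length $b$.

\emph{The policy.} Divide time into periods of $N$ blocks, each of $b$ slots. Within a period, let $S_k$ be the sum of $\xi$ over block $k$. Let $Z_k$ be a zero-sum integer vector nearest to $\sqrt b\,\psi_k(S_1/\sqrt b,\dots,S_k/\sqrt b)$, so that $Z_0=Z_N=0$. Put $U_k=Z_{k-1}+S_k-Z_k$. By integrality of minimum cost flows, some $f\in\mathbb Z_+^E$ has $\dv f=U_k$ and $|f|=\tn{U_k}$. At the end of block $k$, add this $f$ to a vector $J$ of pending orders, which is initially zero.

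Let $\beta=\eta/(8n)$. If a slot starts with $J\ne0$, select an edge $e=(i,j)$ with $J_e>0$ before seeing the arrivals. If $a_{ij}\ge1$, then with probability $\beta$ route one unit of that payment directly on $e$, rebalance it in the same slot, and lower $J_e$ by one. Do no other rebalancing. Route all other units as in Algorithm \ref{alg:main}, with $L=B/\eta$ and with all simple paths in the lists. Lemma \ref{lem:drift} applies to these lists with $\zeta=0$.

\emph{Rate and net backlog.} By the central limit theorem, as $b\to\infty$,
\[
\frac{\E\tn{Z_k}}{\sqrt b}\to\E\tn{X_k},\qquad
\frac{\E\tn{U_k}}{\sqrt b}\to\E\tn{u_k},\qquad
\frac{\E\tn{S_k}}{\sqrt b}\to\gamma .
\]
During block $k$, equation \eqref{eq:W} shows that $W$ equals $Z_{k-1}+\dv J$ plus the partial sum of $\xi$ in that block. By Jensen's inequality, this partial sum has expected norm at most $\E\tn{S_k}$. Therefore
\begin{equation}\label{eq:plan}
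R\le\frac{\rho+o(1)}{\sqrt b},\qquad \av[\tn W]\le(h+\gamma+o(1))\sqrt b+\av[\,|J|\,].
\end{equation}

\emph{Pending orders.} When $|J|\ge1$, it falls by one in a slot with probability at least $\beta'=\beta\min_{i\ne j}\mathbb P(a_{ij}\ge1)$. This lowers $|J|^2$ by at least $\beta'|J|$ in expectation.

Let $I$ be the value of $|J|$ at the start of a block. Since the $\psi_k$ are bounded, the second moment of $\tn{U_k}$ given the history at that time is at most $C^2b$, for a constant $C$. The orders added at the end of the block thus raise $\E|J|^2$ by at most $2C\sqrt b\,\E I+C^2b$.

Take $l=\lceil4C\sqrt b/\beta'\rceil$, which is at most $b$ for large $b$. As $|J|$ falls by at most one per slot, $I\le l+l^{-1}\sum_{t\in\text{block}}|J(t)|$. The change of $\E|J|^2$ over a block is therefore at most
\[
-\frac{\beta'}2\sum_{t\in\text{block}}\E|J(t)|+O(b).
\]
Summing over blocks gives $\av[\,|J|\,]=O(1)$.

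\emph{The gap.} Define $A$ and $Y$ as in Appendix \ref{app:main}, and now let $\Delta=A(q(t+1))-A(q(t))$. The increment of $q$ is the load of the units that are not diverted, minus $s$. So again $\E_t\Delta^2\le4mB$.

Without the diversion, the derivation of \eqref{eq:gap} applies with $d=y-s$ and $\zeta=0$. A diversion has probability at most $\beta$ and removes one unit from at most $n$ queues. It thus adds at most $2n\beta=\eta/4$ to $\E_t\Delta$. Consequently
\[
\E_tY(t+1)^2\le Y^2-\frac\eta2Y+2\eta D+4mB ,
\]
and $\av[Y]=O(1)$. By \eqref{eq:phi} and \eqref{eq:plan}, $Q\le(h+\gamma+o(1))\sqrt b$.

Given $\rho'>\rho$, take $b=\lceil(\rho'/\epsilon)^2\rceil$. Then $R\le\epsilon$ for all small $\epsilon$, and so $\limsup\epsilon Q^*(\epsilon)\le(h+\gamma)\rho'$. Let $\rho'\downarrow\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bal}}\label{app:bal}
\begin{proof}
Consider the convex, piecewise linear function
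\[
\Theta(f)=|f|+\Big(1-\frac1n\Big)\sum_{\rm ch}|f_e-f_{e'}|,\qquad f\ge0 .
\]
Its slope is $2-1/n$ in the larger coordinate of a channel and $1/n$ in the smaller. In particular it is increasing in every coordinate. Let $f$ minimize $\Theta$ over the loads, at most $\mu$, of simple path routings of $\lambda'$. This set is compact. Deleting loops from the given routing shows that it is nonempty and that $\Theta(f)\le\Theta(y)$.

Suppose $f$ is not symmetric. The vector with entries $[f_e-f_{e'}]^+$ is then nonzero and has zero divergence. So its support contains a simple directed cycle $C$ with $k$ edges, where $3\le k\le n$.

For each $e\in C$, take a separate amount $\varepsilon$ of flow from a path that uses $e$. Replace $e$ in that path by the detour along the reverses of the other $k-1$ edges of $C$. In total, every edge of $C$ loses $\varepsilon$ and every reverse edge gains $(k-1)\varepsilon$. For small $\varepsilon$ the reverse edges remain the lighter ones. As $\mu$ is symmetric, the load remains at most $\mu$. The change in $\Theta$ is
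\[
k\varepsilon\Big(\frac{k-1}n-2+\frac1n\Big)=k\varepsilon\Big(\frac kn-2\Big)<0 .
\]
Deleting loops from the new walks only lowers the load. This contradicts minimality, so every minimizer is symmetric. Since all slopes of $\Theta$ are at least $1/n$,
\[
|f|=\Theta(f)\le\Theta(y)\le\Theta(\mu)-\frac1n|\mu-y|=|\mu|-\frac1n|\mu-y| .
\]

To compute $f$, minimize $\Theta$ over multicommodity edge flows for $\lambda'$ with load at most $\mu$. This is a linear program of polynomial size. Decompose each commodity into at most $m$ simple paths and cycles, and discard the cycles. This does not increase $\Theta$. The result is therefore a minimizer among simple path routings, and so it is balanced.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sp}}\label{app:sp}
\begin{proof}
Let $\omega_e=[q_e+q_{e'}-2M]^+$, and let $u_e=[\mu_e-q_e]^+$ be the unused service. Then $q(t+1)=q+y-\mu+u$, and $0\le\mu-u\le c+\one$. Use the Lyapunov function
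\[
\Psi(q)=\frac14\sum_{\rm ch}\big(z_e^2+\omega_e^2\big).
\]
Its gradient has entries $(z_e+\omega_e)/2=\phi_e-M$ and is $1$-Lipschitz in $\ell_2$. Writing $\Delta\Psi=\Psi(q(t+1))-\Psi(q(t))$, we get
\begin{equation}\label{eq:psi}
\E_t\Delta\Psi\le\frac B2+\E_t\ip{\phi-M\one}{y-\mu+u}.
\end{equation}
Let $f$ be the load of any balanced simple path routing of $\lambda$. We bound three terms.
\begin{itemize}
\item Payments take shortest paths, so $\E_t\ip\phi y\le\ip\phi f=\ip{\phi-M\one}f+M|f|$.
\item We have $\phi_e+\phi_{e'}-2M=\omega_e$, and $\E_t\mu_e=c_e+\delta$ whenever $\omega_e>0$. Hence $\ip{\phi-M\one}{f-\E_t\mu}=-\sum_{\rm ch}(c_e+\delta-f_e)\omega_e$.
\item If $\omega_e>0$, then $\phi_eu_e=q_e[\mu_e-q_e]^+\le(c_e+1)^2/4$. If $\omega_e=0$, then $u_e\le\chi$, and $u_e>0$ forces $q_e=s_e\le q_{e'}$ and so $\phi_e\le M$. In this case $\E_t\phi_eu_e\le M\delta=1\le(c_e+1)^2/4$. Thus $\E_t\ip\phi u\le B/4$.
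\end{itemize}
Substituting in \eqref{eq:psi} gives
\begin{equation}\label{eq:dpp}
\E_t\Delta\Psi\le B+M\big(|f|-\E_t|y|-\E_t|u|\big)-\sum_{\rm ch}(c_e+\delta-f_e)\,\omega_e .
\end{equation}

\emph{Stability.} Every state leads to $0$, through slots with no arrivals and all $\chi=1$. Taking $f\le c$ in \eqref{eq:dpp} bounds the drift by $B+M|c|-\delta\sum_{\rm ch}\omega_e$. Since
\begin{equation}\label{eq:qomega}
|q|\le mM+\sum_{\rm ch}\omega_e ,
\end{equation}
the chain is positive recurrent with finite mean queue length.

From now on, $\E$ is the stationary expectation. Summing \eqref{eq:dpp} over time from $q(0)=0$, and using $\Psi\ge0$, shows that its right side has nonnegative stationary mean. Stationarity of $q$ gives $\E\mu=\E y+\E u$. The vector $\E\mu$ is symmetric and at most $c+\delta\one$, and $\E y$ is the load of a routing of $\lambda$. Lemma \ref{lem:bal} therefore gives $F(\delta)\le|\E\mu|-\E|u|/n$. Inserting this in the mean of \eqref{eq:dpp},
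\begin{equation}\label{eq:final}
\frac Mn\,\E|u|+\sum_{\rm ch}(c_e+\delta-f_e)\,\E\omega_e\le B+M\big(|f|-F(\delta)\big).
\end{equation}

\emph{Queue length.} Choose $f$ to attain $F(0)$. By convexity $F(0)-F(\delta)\le H\delta$. So \eqref{eq:final} gives $\delta\sum_{\rm ch}\E\omega_e\le B+H$, and \eqref{eq:qomega} gives the bound on $Q$.

\emph{Rebalancing.} Choose $f$ to attain $F(\delta)$. Then \eqref{eq:final} gives $\E|u|\le nB\delta$. On each channel $r_e\le\mu_e-s_e$, and this equals $\chi$ unless $\omega_e>0$ and $s_e<c_e$. In that case we may suppose $s_e=q_{e'}$. Then $r_{e'}=0$ and $r_e\le\mu_e-q_{e'}=u_{e'}$. So in every case $r_e+r_{e'}\le2\chi+u_e+u_{e'}$, and $R\le m\delta+nB\delta$.

\emph{The constant $H$.} Under slack, put $x_0=1-\kappa(\lambda)$. Then $\kappa(\lambda)c\le c-x_0\one$, so Lemma \ref{lem:bal} shows that $F$ is finite on $[-x_0,\infty)$. There $0\le F\le n|\lambda|$, and convexity gives $H\le(F(-x_0)-F(0))/x_0\le n|\lambda|/x_0$.
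\end{proof}
\end{document}
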